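\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Matrices of subexponential rank cannot shorten\\ a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square root rank of a matrix $A$ is the least rank that can be reached by choosing, in every entry, a solution
of $b^2=A(x,y)$. We study the least rank that can be reached by choosing, in every entry, a solution of a
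homogeneous polynomial equation whose parameters are inner products $x_1^Ty_1,\ldots,x_v^Ty_v$ of $n$-bit
strings. For every equation satisfying a simple nondegeneracy condition, we show that this rank is polynomial in
$n$ if the equation can be solved by polynomials, and is $2^{\Omega(n)}$ otherwise. In particular, for a form $f$
the matrix $[f(x_1^Ty_1,\ldots,x_v^Ty_v)]$ is a sum of $t$ entrywise squares of matrices of subexponential rank if
and only if $f$ is a sum of $t$ squares. For $f=\xi_1^2+\cdots+\xi_v^2$ the lower bound survives changing the
entries by arbitrary bounded factors. The main tool is a division theorem for low-rank matrices.
\end{abstract}

\section{Introduction}
A Hadamard square root of a nonnegative matrix $A$ is obtained by solving $b^2=A(x,y)$ separately in every entry.
The least rank of such a root is the square root rank of $A$. More generally, one can ask for real matrices
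$B_1,\ldots,B_t$ of small rank with
\begin{equation}\label{eq:squares}
A=B_1\circ B_1+\cdots+B_t\circ B_t ,
\end{equation}
where $\circ$ is the entrywise product. We call the least possible value of $\max_j\rank(B_j)$ the $t$-square rank
of $A$. When $t\ge2$ each entry is chosen from a whole sphere, and the choices in different entries need not be
related.

These quantities interpolate between the square root rank and the positive semidefinite (PSD) rank, which governs
the size of semidefinite extended formulations \cite{FMPTW15,GPT13}. Up to a factor of $t=t_1t_2$, the $t$-square
rank is the least size of a PSD factorization whose row and column factors have ranks at most $t_1$ and $t_2$. The
case $t=2$ corresponds to complex square roots. It has been studied as the phaseless rank \cite{GG19}, and as the
Born rank of a tensor network \cite{GSPEC19}. Sums of several squares also appear in the theory of probabilistic
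circuits \cite{LMV25}.

Two kinds of strong lower bound are available. The first is arithmetic. Fawzi et al.\ \cite{FGPRT15} used square
roots of primes to build matrices of PSD rank $2$ and full square root rank. Lee and Wei \cite{LW14} developed this
idea into a bound of $3^{n/3-1}$ on the square root rank of the slack matrix of the correlation polytope. They also
considered~(\ref{eq:squares}) for larger $t$, and handled it when each $B_j(x,y)$ is a rational multiple of
$\sqrt{A(x,y)}$. Without such an assumption no irrationality is forced, since every nonnegative integer is a sum of
four integer squares.

The second kind bounds the PSD rank itself. It began with Lee, Raghavendra and Steurer \cite{LRS15}, and now gives
exponential bounds for matching, constraint satisfaction and stable set problems \cite{Ope26,KL26,PP26}. These
bounds hold for any number of squares, so they cannot show that $t$ squares are weaker than $t+1$. For $t=2$,
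Glasser et al.\ \cite{GSPEC19} separated the complex square root rank from the PSD rank on a small example.

We determine, for a large class of explicit matrices, exactly how many squares are needed. Let $f$ be a
nonnegative form in $v$ variables and put
\[
M_{f,n}(x,y)=f(x_1^Ty_1,\ldots,x_v^Ty_v),\qquad x_\alpha\in\pmo^n,\quad y_\alpha\in\{0,1\}^n .
\]
If $f$ is a sum of $t$ squares of forms, then the $t$-square rank of $M_{f,n}$ is clearly polynomial in $n$. We show
that in every other case it is $2^{\Omega(n)}$. This is an instance of our main result, Theorem~\ref{thm:main},
which treats any homogeneous equation $\Phi(\xi,b)=0$ in which $\xi=0$ forces $b=0$. Such an equation has an
entrywise solution of subexponential rank only if it has a solution in polynomials.

Classical theorems on sums of squares thus become exponential rank bounds for matrices with small integer entries.
For example, Kronecker products preserve polynomial $t$-square rank precisely when $t\in\{1,2,4,8\}$. The proof is
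analytic, and for the quadratic form $\sum_\alpha\xi_\alpha^2$ it gives more. Theorem~\ref{thm:robust} allows the
entries to be changed by polynomial factors and the number of squares to grow polynomially, and the bound is still
$2^{n^{\Omega(1)}}$.

\section{Preliminaries}

\subsection{Notations and definitions}
All matrices are real, and $[n]=\{1,\ldots,n\}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and
the Frobenius norm of a matrix. A vector- or matrix-valued function on $\pmo^N$ has a Fourier expansion
$p(u)=\sum_S\hat p(S)u^S$, where $u^S=\prod_{i\in S}u_i$. We put $\norm p_2=(\E_u\norm{p(u)}^2)^{1/2}$ and
$\norm p_\infty=\max_u\norm{p(u)}$. Expectations are uniform unless stated otherwise.

\begin{definition}
The \emph{$t$-square rank} $\rank_t(A)$ is the least $r$ such that~(\ref{eq:squares}) holds with matrices $B_j$ of
rank at most $r$.
\end{definition}

For $x\in(\pmo^n)^v$ and $y\in(\{0,1\}^n)^v$, let $g(x,y)=(x_1^Ty_1,\ldots,x_v^Ty_v)$.

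\begin{definition}
A real polynomial $\Phi(\xi,b)$ in $\xi\in\R^v$ and $b\in\R^t$ is \emph{admissible of weight $k$} if, for positive
integers $k$ and $\nu$,
\[
\Phi(s\xi,s^kb)=s^{k\nu}\,\Phi(\xi,b)\quad\text{for all }s,\qquad\text{and}\qquad \Phi(0,b)\ne0\quad\text{for all }b\neq0 .
\]
A \emph{polynomial solution} is a tuple $h$ of $t$ real forms of degree $k$ with $\Phi(\xi,h(\xi))=0$ identically.
We let $r_n(\Phi)$ be the least $r$ for which there are matrices $B_1,\ldots,B_t$ of rank at most $r$ with
\[
\Phi\bigl(g(x,y),B_1(x,y),\ldots,B_t(x,y)\bigr)=0\quad\text{for all }x,y .
\]
If there are no such matrices, $r_n(\Phi)=\infty$.
\end{definition}

The part of $\Phi$ of highest degree in $b$ is $\Phi(0,b)$, and $|\Phi(0,b)|\ge\mu\norm b^\nu$ for some $\mu>0$.
Hence $|\Phi(\xi,b)|\to\infty$ as $\norm b\to\infty$ with $\xi$ fixed, and $\Phi(\xi,b)=0$ implies
$\norm b=O(\norm\xi^k)$.

We will work in submatrices indexed like Sherstov's pattern matrices \cite{She11}. Let $m$ be even and let $N=vmL$.
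An \emph{$(m,L)$-matrix} has rows $u\in\pmo^N$, with coordinates indexed by $[v]\times[m]\times[L]$, and columns
$\sigma\in[L]^{[v]\times[m]}$. To the entry $(u,\sigma)$ we attach
\[
z_{\alpha,i}=u_{\alpha,i,\sigma(\alpha,i)},\qquad g_\alpha=\sum_{i=1}^m z_{\alpha,i},\qquad g=(g_1,\ldots,g_v).
\]
If $mL\le n$, we can pad $u$ with ones and replace $\sigma$ by the indicator vector of the coordinates it selects.
This identifies $(u,\sigma)$ with a pair $(x,y)$, and the two meanings of $g$ agree.

A \emph{restriction} turns an $(m,LK)$-matrix into an $(m,L)$-matrix as follows. View the rows as strings
$x\in(\pmo^K)^N$. Choose $\pi\in[K]^N$ and write $x_\pi=(x_{1,\pi_1},\ldots,x_{N,\pi_N})$. Keep the columns that
select only coordinates of $x_\pi$. For each $u\in\pmo^N$ keep one row $x(u)$ with $x(u)_\pi=u$. Restrictions
preserve $g$.

Finally, a matrix is \emph{$\Lambda$-bounded} if its rank and the absolute values of its entries are at most
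$\Lambda$. The sum of two such matrices is $2\Lambda$-bounded, and their entrywise product is $\Lambda^2$-bounded.

\subsection{Basic facts about low-rank matrices and polynomials}
The first fact is the decomposition lemma of \cite{LW14}, credited there to de Wolf, with the ranks of the factors
recorded.

\begin{fact}\label{ft:psd}
If $A$ has a PSD factorization $A(x,y)=\Tr(E_xF_y)$ of size $r$ with $\rank(E_x)\le t_1$ and $\rank(F_y)\le t_2$,
then $\rank_{t_1t_2}(A)\le r$. Conversely, $A$ has such a factorization of size $t_1t_2\,\rank_{t_1t_2}(A)$.
\end{fact}
\begin{proof}
If $E_x=\sum_i\alpha_i\alpha_i^T$ and $F_y=\sum_j\beta_j\beta_j^T$, then
$A(x,y)=\sum_{i,j}\langle\alpha_i,\beta_j\rangle^2$. Conversely, given
$A(x,y)=\sum_{i,j}\langle a_{ij}(x),b_{ij}(y)\rangle^2$, take $\alpha_i=\sum_ja_{ij}(x)\otimes e_i\otimes e_j$ and
$\beta_j=\sum_ib_{ij}(y)\otimes e_i\otimes e_j$.
\end{proof}

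\begin{fact}\label{ft:norm}
Suppose that $B_1,\ldots,B_t$ are $\Lambda$-bounded matrices with the same index sets, and that their ranks sum to
at most $\Lambda$. Then $B_j(x,y)=\langle a(x),b_j(y)\rangle$ for vectors of dimension $D\le\Lambda$ with
$\norm{a(x)}\le1$ and $\norm{b_j(y)}\le\Lambda^2$.
\end{fact}
\begin{proof}
Let $D$ be the rank of $[B_1\cdots B_t]$, and choose $D$ of its rows spanning the largest volume. By Cramer's rule
every row is a combination of these with coefficients in $[-1,1]$. Let $a(x)$ be the coefficient vector divided by
$\sqrt D$. Then $b_j(y)$ has $D$ coordinates, each at most $\sqrt D\Lambda$ in absolute value.
\end{proof}

\begin{fact}\label{ft:average}
A nonnegative $(m,LK)$-matrix $P$ has a restriction to an $(m,L)$-matrix in which every entry with $g=0$ is at
most $4^{vmL}\,\E[P\mid g=0]$.
\end{fact}
\begin{proof}
Choose $\pi$ and the rows $x(u)$ at random. A random entry of the restriction with $g=0$ is then a uniformly random
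entry of $P$ with $g=0$. So some restriction does not increase $\E[P\mid g=0]$, and it has at most $4^{vmL}$
entries.
\end{proof}

We use two standard facts about polynomials. The first is symmetrization \cite{MP69}.

\begin{fact}\label{ft:sym}
If $\phi(z)$ has degree at most $\ell$, then $\E[\phi\mid g=\xi]$ agrees with a polynomial in $\xi$ of degree at most
$\ell$ on all vectors $\xi$ of even integers in $[-m,m]$.
\end{fact}

The second comes from Paturi's theorem \cite{Pat92} that approximating the indicator of Hamming weight $J$ on $2J$
bits within $1/3$ requires degree $\Omega(J)$. Taking $J=\lfloor m/(2H)\rfloor$ gives the following form.

\begin{fact}\label{ft:paturi}
There is a constant $0<c_0\le1/8$ with the following property. If $1\le H\le m/2$ and $\psi$ is a univariate
polynomial of degree at most $c_0m/H$, then $|\psi(0)|\le3\max_s|\psi(s)|$, where $s$ ranges over the nonzero even
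integers with $|s|\le m/H$.
\end{fact}

\section{Rank of entrywise solutions}
This section proves that $r_n(\Phi)$ is exponential unless $\Phi$ has a polynomial solution. If the matrices $B_j$
were smooth functions of $g$, we could read off a polynomial solution from their Taylor expansions at $g=0$.
Passing to the lowest term at a zero is also the idea behind Scheiderer's obstruction to semidefinite
representations \cite{Sch18}. Our matrices, however, are finite and need not be functions of $g$ at all. We show that
low rank can take the place of smoothness in two respects. A low-rank matrix cannot jump at $g=0$, and one that
vanishes at $g=0$ can be divided by $g$.

The first statement follows from the method of Razborov \cite{Raz03} and Sherstov \cite{She11}.

\begin{theorem}\label{thm:jump}
Let $1\le H\le m/2$, $\ell=c_0m/H$ and $L\ge(vH/c_0)^2$. Let $P$ be a $\Lambda$-bounded $(m,L)$-matrix, and let
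$\xi$ be an integer vector in $[-H,H]^v$. Then
\[
\bigl|\E[P\mid g=0]\bigr|\le3\max_s\bigl|\E[P\mid g=s\xi]\bigr|+4\Lambda^2L^{-\ell/8},
\]
where $s$ ranges over the nonzero even integers with $|s|\le m/H$.
\end{theorem}
\begin{proof}
Write $P(u,\sigma)=\langle a(u),b(\sigma)\rangle$ as in Fact~\ref{ft:norm}, and let $\phi(z)=\E[P\mid z]$. For
$S\subseteq[v]\times[m]$, let $S_\sigma$ be the set of coordinates of $u$ that $\sigma$ selects in the positions of
$S$. Then $\hat\phi(S)=\E_\sigma\langle\hat a(S_\sigma),b(\sigma)\rangle$. The set $S_\sigma$ is uniform among
$L^{|S|}$ sets, and it determines $S$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_SL^{|S|}\hat\phi(S)^2\le\Lambda^4\sum_SL^{|S|}\,\E_\sigma\norm{\hat a(S_\sigma)}^2\le\Lambda^4 .
\]
Since $vm/\sqrt L\le\ell$ and $L\ge64>e^4$, we also have
\[
\sum_{|S|>\ell}L^{-|S|}\le L^{-\ell/2}(1+L^{-1/2})^{vm}\le L^{-\ell/2}e^\ell\le L^{-\ell/4}.
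\]
Hence $\phi$ is everywhere within $\Lambda^2L^{-\ell/8}$ of its part $\phi_0$ of degree at most $\ell$. Now apply
Fact~\ref{ft:paturi} to $s\mapsto\E[\phi_0\mid g=s\xi]$, which has degree at most $\ell$ by Fact~\ref{ft:sym}.
\end{proof}

The second statement is our main tool.

\begin{theorem}[Division]\label{thm:division}
Let $d$ be an integer with $1\le d<m/2$, and put $N=vmL$, $\rho=eN/d$ and $\Lambda=\rho^d$. Let $q\ge1$ and
$K\ge\rho^{10q}$. Suppose that $B_1,\ldots,B_t$ are $\Lambda$-bounded $(m,LK)$-matrices whose ranks sum to at most
$\Lambda$, and that $|B_j|\le\Lambda^{-q}$ wherever $g=0$. Then, after a common restriction, there are
$\Lambda^6$-bounded $(m,L)$-matrices $Q_{j\alpha}$ such that in every entry
\[
\Bigl|B_j-\sum_{\alpha=1}^vg_\alpha Q_{j\alpha}\Bigr|\le\Lambda^{6-q}.
\]
\end{theorem}

Here $\Lambda$ is an upper bound on the number of multilinear monomials of degree at most $d$ in $N$ variables. In
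particular $\Lambda\ge N\ge4$, and $\norm p_\infty\le\sqrt\Lambda\,\norm p_2$ whenever $p$ has degree at most $d$.

The proof rests on two lemmas, which we prove afterwards. The first factors an averaged PSD-valued function through
a function of nearly low degree. This idea goes back to \cite{LRS15}, and sharper versions of it drive the recent
bounds on PSD rank; see \cite[Lemma~3.3]{KL26} and \cite{Ope26,PP26}. We claim no novelty for it. Kothari and Lin
average by noise, which would fill in the zeros that we need, so we give a version for restrictions.

\begin{lemma}\label{lem:smooth}
Let $\lambda\ge1$ and $K\ge\lambda^{10}$, and let $a:(\pmo^K)^N\to\R^D$ satisfy $\norm a_\infty\le1$. Then there are
$\pi\in[K]^N$ and a matrix-valued function $R$ on $\pmo^N$ with
\[
R(u)R(u)^T=\E\bigl[a(x)a(x)^T\mid x_\pi=u\bigr]\qquad\text{and}\qquad
\sum_S\lambda^{|S|}\norm{\hat R(S)}\le De^{2N/\lambda}.
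\]
\end{lemma}

The second lemma is division with remainder for polynomials on the cube. It uses the standard harmonic
representation of functions on a slice, for which see Filmus and Mossel \cite{FM19}.

\begin{lemma}\label{lem:poly}
Let $g_1,\ldots,g_v$ be the sums of disjoint sets of $m$ coordinates of $u\in\pmo^N$, with $m$ even. Let $p$ have
degree at most $d<m/2$ and take values in a Euclidean space $W$. Then $p=h+\sum_\alpha g_\alpha r_\alpha$ for
$W$-valued functions $h,r_\alpha$ of degree at most $d$ with
\[
\norm h_2^2\le\E\bigl[\norm p^2\mid g=0\bigr]\qquad\text{and}\qquad\norm{r_\alpha}_2\le2\norm p_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:division}]
Write $B_j=\langle a,b_j\rangle$ as in Fact~\ref{ft:norm}, and apply Lemma~\ref{lem:smooth} with $\lambda=\rho^q$.
We have $e^{2N/\lambda}\le e^d\le\Lambda$ and $\lambda^d=\Lambda^q$. So the part $R_0$ of $R$ of degree at most $d$
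satisfies
\[
\norm{R_0}_\infty\le\Lambda^2,\qquad\norm{R-R_0}_\infty\le\Lambda^{2-q}.
\]

We next choose the rows of the restriction. Fix $u$, let $A=R(u)R(u)^T$, and let $A^+$ be its pseudoinverse. Every
$a(x)$ with $x_\pi=u$ lies in the range of $A$, and the average of $a(x)^TA^+a(x)$ over these $x$ is
$\rank(A)\le\Lambda$. Let $x(u)$ be a row for which this quantity is at most $\Lambda$, and put
$\omega(u)=R(u)^TA^+a(x(u))$. Then $a(x(u))=R(u)\omega(u)$, so the restricted matrices satisfy
\begin{equation}\label{eq:omega}
B_j(u,\sigma)=\bigl\langle\omega(u),R(u)^Tb_j(\sigma)\bigr\rangle,\qquad\norm{\omega(u)}\le\sqrt\Lambda .
\end{equation}

The function $\omega$ is arbitrary. The point of~(\ref{eq:omega}) is that the second vector has nearly low degree
and is itself small wherever $g=0$. Indeed, $g(x,\sigma)$ depends on $x$ only through $x_\pi$, so if
$g(u,\sigma)=0$ then
\[
\norm{R(u)^Tb_j(\sigma)}^2=\E\bigl[B_j(x,\sigma)^2\mid x_\pi=u\bigr]\le\Lambda^{-2q}.
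\]

Fix $j$ and $\sigma$, and let $p(u)=R_0(u)^Tb_j(\sigma)$. Then $\norm p_\infty\le\Lambda^4$, and
$\norm{p(u)}\le2\Lambda^{4-q}$ wherever $g=0$. The values of $p$ lie in the sum $W$ of the row spaces of the matrices
$\hat R(S)$ with $|S|\le d$. This space does not depend on $j$ or $\sigma$, and its dimension is at most $\Lambda^2$.
Lemma~\ref{lem:poly} gives $p=h+\sum_\alpha g_\alpha r_\alpha$ with $\norm h_\infty\le2\Lambda^{9/2-q}$ and
$\norm{r_\alpha}_\infty\le2\Lambda^{9/2}$. Define column $\sigma$ of $Q_{j\alpha}$ by
\[
Q_{j\alpha}(u,\sigma)=\langle\omega(u),r_\alpha(u)\rangle .
\]
These entries are at most $2\Lambda^5$ in absolute value. Every column lies in the span of the functions
$u^S\langle\omega(u),w\rangle$ with $|S|\le d$ and $w\in W$, so the rank is at most $\Lambda^3$.
By~(\ref{eq:omega}), the error in the theorem is at most
$\sqrt\Lambda\,(\Lambda^{4-q}+2\Lambda^{9/2-q})\le\Lambda^{6-q}$.
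\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We choose $\pi_1,\pi_2,\ldots$ in turn. Let $V_i(u)$ be the row of blocks $(\lambda^{-2|S|}u^SI_D)_{S\subseteq[i]}$.
After $i$ steps we will have a PSD matrix $\Gamma_i$ of size $2^iD$, depending on $x_{i+1},\ldots,x_N$, such that
$\norm{\Gamma_i}_2\le(1+1/\lambda)^i$ and
\begin{equation}\label{eq:invariant}
V_i(u)\,\Gamma_i\,V_i(u)^T=\E\bigl[aa^T\mid x_{1,\pi_1}=u_1,\ldots,x_{i,\pi_i}=u_i,\ x_{i+1},\ldots,x_N\bigr].
\end{equation}
We start with $\Gamma_0=aa^T$.

Given $\Gamma_i$, let $G=\E_{x_{i+1}}\Gamma_i$ and $G_j=\E_{x_{i+1}}[x_{i+1,j}\Gamma_i]$ for $j\in[K]$. By Bessel's
inequality $\norm G_2\le\norm{\Gamma_i}_2$, and some $j$ has $\norm{G_j}_2\le\lambda^{-5}\norm{\Gamma_i}_2$. Let
$\pi_{i+1}$ be this $j$. The matrices $G\pm G_j$ are the averages of $\Gamma_i$ given $x_{i+1,j}=\pm1$, so they are
PSD. Write their PSD square roots as $X\pm Y$, and set
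\[
\Gamma_{i+1}=\begin{bmatrix}X\\ \lambda^2Y\end{bmatrix}\begin{bmatrix}X\\ \lambda^2Y\end{bmatrix}^T .
\]
Then $V_{i+1}\Gamma_{i+1}V_{i+1}^T=V_i(X+u_{i+1}Y)^2V_i^T=V_i(G+u_{i+1}G_j)V_i^T$, which
gives~(\ref{eq:invariant}) for $i+1$.

To bound the norm, note that $X^2+Y^2=G$ and $XY+YX=G_j$. Let $w$ be a unit eigenvector of $Y$ with eigenvalue
$\theta$. Since $X\pm Y$ are PSD we have $w^TXw\ge|\theta|$, and so $|w^TG_jw|\ge2\theta^2$. Squaring and summing over
an eigenbasis gives $\norm{Y^2}\le\norm{G_j}$, as in the Powers--St{\o}rmer inequality. Therefore
\[
\norm{\Gamma_{i+1}}=\norm{X^2+\lambda^4Y^2}\le\norm G+\lambda^4\norm{G_j},
\]
and $\norm{\Gamma_{i+1}}_2\le(1+1/\lambda)\norm{\Gamma_i}_2$.

At the end write $\Gamma_N=ZZ^T$, let $Z_S$ be the block of $D$ rows indexed by $S$, and put $R(u)=V_N(u)Z$. Then
$\hat R(S)=\lambda^{-2|S|}Z_S$ and $\norm{Z_S}^2=\Tr(Z_SZ_S^T)\le\sqrt D\,\norm{\Gamma_N}\le\sqrt De^{N/\lambda}$.
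The lemma follows because $\sum_S\lambda^{-|S|}\le e^{N/\lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
First consider real functions of a single block $z\in\pmo^m$, with $g=\sum_iz_i$. Let
$\partial=\sum_i\partial/\partial z_i$ act on multilinear polynomials. Multiplication by $g$ is
$\partial+\partial^*$. A homogeneous polynomial of degree $l$ is the sum of an element of $\ker\partial$ and the
image under $\partial^*$ of a polynomial of degree $l-1$. By induction on the degree, every $p$ can be written as
$h+gr$ with $\partial h=0$, $\deg h\le\deg p$ and $\deg r<\deg p$. Fixing such an expression for each monomial makes
$h=\mathcal Hp$ and $r$ linear in $p$.

We claim that if $\deg p\le d$ then
\begin{equation}\label{eq:harmonic}
\E[h^2]\le\E[h^2\mid g=0]=\E[p^2\mid g=0].
\end{equation}
Each homogeneous part $h_l$ of $h$ is killed by $\partial$, so $h_l(z)=h_l(z_1-\theta,\ldots,z_m-\theta)$ for all
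$\theta$. Under the measure with density $e^{\tau g}/\cosh^m\tau$, the variables $z_i-\tanh\tau$ are independent, with
mean zero and variance $\cosh^{-2}\tau$. Hence
\[
\E[h^2e^{\tau g}]=\sum_{l\le d}\norm{h_l}_2^2\cosh^{m-2l}\tau .
\]
Comparing constant terms in $e^\tau$ gives $\E[h^2\mathbf 1_{g=0}]=\sum_l\norm{h_l}_2^2\,\kappa_{m-2l}$, where
$\kappa_j=2^{-j}\binom j{j/2}$. Since $\kappa_{m-2l}\ge\kappa_m=\Pr[g=0]$, this proves~(\ref{eq:harmonic}).

In general, let $\mathcal H_\alpha$ apply $\mathcal H$ to block $\alpha$, separately for each coordinate of $W$ and
each value of the other variables. This does not raise the total degree. Put $p_0=p$ and
$p_\alpha=\mathcal H_\alpha p_{\alpha-1}$. Then $p_{\alpha-1}-p_\alpha=g_\alpha r_\alpha$ with $\deg r_\alpha\le d$.
Using~(\ref{eq:harmonic}) in blocks $\alpha,\ldots,1$ gives
\[
\norm{p_\alpha}_2^2\le\E\bigl[\norm p^2\mid g_1=\cdots=g_\alpha=0\bigr].
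\]
So $h=p_v$ is as required, and $\norm{g_\alpha r_\alpha}_2\le2\norm p_\infty$.

Finally, the function $\norm{r_\alpha(u)}^2$ has degree less than $m$, so it has the same average on the two parity
classes of block $\alpha$. On one of these classes $|g_\alpha|\ge2$. Hence
$\norm{r_\alpha}_2\le\norm{g_\alpha r_\alpha}_2$.
\end{proof}

\subsection{Application to homogeneous equations}
We now use the two theorems alternately, to extract one Taylor coefficient at a time.

\begin{theorem}\label{thm:main}
Let $\Phi$ be admissible of weight $k$. If $\Phi$ has a polynomial solution, then $r_n(\Phi)\le(vn)^k$. Otherwise
there is $c>0$ such that $r_n(\Phi)\ge2^{cn}$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
If $h$ is a polynomial solution, take $B_j=h_j(g)$. Each column is a form of degree $k$ in the $vn$ coordinates of
$x$, which gives the upper bound. For the converse we assume that $\liminf_n\frac1n\log r_n(\Phi)\le0$ and construct a
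polynomial solution. Implied constants depend only on $\Phi$.

Consider expressions $h(\xi)=\sum_{|\beta|=i}\xi^\beta Q_\beta$, where each $Q_\beta$ is a $t$-tuple of
$(m,L)$-matrices. In each entry, $h$ is a $t$-tuple of forms of degree $i$. Say that \emph{stage $i$ is reached} if,
for all $L,C\ge1$ and $0<\epsilon\le1$, there are arbitrarily large even $m$ and such an $h$ for which
\begin{equation}\label{eq:stage}
\text{all the matrices are $e^{\epsilon m}$-bounded,}\qquad\text{and}\qquad|\Phi(g,h(g))|\le e^{-Cm}\ \text{ in every entry.}
\end{equation}
Stage $0$ is reached. Indeed, take exact solutions of rank $2^{o(n)}$, and let $m$ be the largest even integer with
$mL\le n$. The entries of the corresponding $(m,L)$-submatrices are $O(m^k)$.

\medskip\noindent\emph{Passing to $g=0$.}
Suppose that stage $i\le k$ is reached. Under the substitution $(\xi,b)\mapsto(s\xi,s^ib)$, a monomial of $\Phi$ of
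degree $j$ in $b$ is multiplied by $s^{i\nu+(k-i)(\nu-j)}$. Thus $\Phi(s\xi,s^ib)=s^{i\nu}\Psi(s,\xi,b)$ for a
polynomial $\Psi$ with
\begin{equation}\label{eq:psi}
\Psi(0,\xi,b)=\begin{cases}\Phi(0,b)&\text{if }i<k,\\ \Phi(\xi,b)&\text{if }i=k.\end{cases}
\end{equation}
Let $H=k\nu+1$, so that a polynomial of degree at most $k\nu$ is determined by its values on $[H]^v$. For $h$ as
in~(\ref{eq:stage}), define entrywise
\[
P_\xi=\Psi\bigl(g_1/\xi_1,\ \xi,\ h(\xi)\bigr)^2\quad\text{for }\xi\in[H]^v,\qquad P=\sum_\xi P_\xi .
\]
The matrix $g_1$ is $mL$-bounded, so $P_\xi$ is $e^{O(m)}$-bounded for large $m$. In an entry with $g=s\xi$ for a
nonzero integer $s$, we have $h(g)=s^ih(\xi)$, and hence $P_\xi=s^{-2i\nu}\Phi(g,h(g))^2\le e^{-2Cm}$.
Theorem~\ref{thm:jump} now gives
\begin{equation}\label{eq:small}
\E[P\mid g=0]\le e^{-Cm},
\end{equation}
provided that $L$ is large in terms of $C$, and $m$ is large in terms of both.

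\medskip\noindent\emph{From stage $i<k$ to stage $i+1$.}
Let $L_0,C_0,\epsilon_0$ be the parameters that we wish to attain. Put $d=\lfloor\delta m\rfloor$,
$\rho=evmL_0/d$ and $\Lambda=\rho^d$. For large $m$ we have $e\le\rho\le2evL_0/\delta$. We choose the following
constants in order, all independently of $m$.
\begin{itemize}
\item Take $0<\delta<1/2$ so small that $\Lambda^7\le e^{\epsilon_0m}$ for large $m$.
\item Take $q$ large in terms of $\delta$ and $C_0$, and let $K=\lceil(2evL_0/\delta)^{10q}\rceil$.
\item Take $C\ge2C_0$ large in terms of all the preceding constants.
\item Take $L$ to be a multiple of $L_0K$ that is large enough for~(\ref{eq:small}).
\end{itemize}
Let $h$ satisfy~(\ref{eq:stage}) for these $L$ and $C$, with $\epsilon=\delta/2$ and $m$ large.

By~(\ref{eq:psi}), wherever $g=0$ we have $P\ge\mu^2\sum_\xi\norm{h(\xi)}^{2\nu}$. Each $Q_\beta$ is a fixed linear
combination of the values $h(\xi)$, so in these entries $\norm{Q_\beta}=O(P^{1/(2\nu)})$. By
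Fact~\ref{ft:average} and~(\ref{eq:small}), we can restrict to $(m,L_0K)$-matrices in which every entry with $g=0$
has
\[
\norm{Q_\beta}=O\Bigl(\bigl(4^{vmL_0K}e^{-Cm}\bigr)^{1/(2\nu)}\Bigr)\le\Lambda^{-q},
\]
where the last step uses the choice of $C$. The sum of the ranks of all these matrices is
$O(e^{\delta m/2})\le\Lambda$, and their entries obey the same bound.

Theorem~\ref{thm:division} therefore applies. After a further restriction to $(m,L_0)$-matrices, each coordinate of
$Q_\beta$ is within $\Lambda^{6-q}$ of that of $\sum_\alpha g_\alpha Q_{\beta\alpha}$, for tuples $Q_{\beta\alpha}$ of
$\Lambda^6$-bounded matrices. Put
\[
h'(\xi)=\sum_{\beta,\alpha}\xi^\beta\xi_\alpha Q_{\beta\alpha}.
\]
This has degree $i+1$. Its coefficients are $v\Lambda^6$-bounded, and hence $e^{\epsilon_0m}$-bounded. Since
$m\le\Lambda$, the vectors $g$, $h(g)$ and $h'(g)$ have norm $\Lambda^{O(1)}$, and
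$\norm{h(g)-h'(g)}\le\Lambda^{O(1)-q}$. By the choice of $q$ and $C$,
\[
|\Phi(g,h'(g))|\le e^{-Cm}+\Lambda^{O(1)-q}\le e^{-C_0m}.
\]
So stage $i+1$ is reached.

\medskip\noindent\emph{Stage $k$.}
By~(\ref{eq:psi}) and~(\ref{eq:small}) with $C=1$, for arbitrarily large $m$ some entry holds a tuple $h$ of forms
of degree $k$ with $\sum_{\xi\in[H]^v}\Phi(\xi,h(\xi))^2\le e^{-m}$. These tuples form a bounded set, because
$|\Phi(\xi,b)|\to\infty$ as $\norm b\to\infty$. A limit point $h$ has $\Phi(\xi,h(\xi))=0$ on $[H]^v$. This
polynomial has degree at most $k\nu$, so it vanishes identically.
\end{proof}

\subsection{Application to sums of squares}
Taking $\Phi(\xi,b)=\norm b^2-f(\xi)$ gives the statement in the title.

\begin{corollary}\label{cor:forms}
Let $f$ be a nonnegative form of degree $2k\ge2$ in $v$ variables, and fix $t$. If $f$ is a sum of $t$ squares of real
forms, then $\rank_t(M_{f,n})\le(vn)^k$. Otherwise $\rank_t(M_{f,n})=2^{\Theta(n)}$.
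\end{corollary}

The simplest example is
\[
S_{v,n}(x,y)=(x_1^Ty_1)^2+\cdots+(x_v^Ty_v)^2 .
\]
This equals $\Tr(Z_x\,yy^T)$, where $Z_x$ is block diagonal with blocks $x_\alpha x_\alpha^T$. Like the matrix used in
\cite{LW14}, it therefore records the slacks of valid inequalities at the vertices $yy^T$ of a correlation polytope.
A positive definite quadratic form in $v$ variables is not a sum of fewer than $v$ squares, so
Fact~\ref{ft:psd} gives the following.

\begin{corollary}\label{cor:factor}
Fix $v,t_1,t_2$. The least size of a PSD factorization of $S_{v,n}$ with row factors of rank at most $t_1$ and column
factors of rank at most $t_2$ is $O(n)$ if $t_1t_2\ge v$, and is $2^{\Theta(n)}$ if $t_1t_2<v$.
\end{corollary}

The case $v=2$ recovers the exponential bound of Lee and Wei, with a smaller constant in the exponent.

The next two consequences use the Hurwitz--Radon theorem \cite{Sha00}. Write $w=2^{4a+b}w'$ with $w'$ odd and
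$0\le b\le3$, and put $\varrho(w)=8a+2^b$. The theorem says that there is a real $w$-by-$w$ matrix $h(\xi)$ of linear
forms in $v$ variables with $h(\xi)^Th(\xi)=\norm\xi^2I$ if and only if $v\le\varrho(w)$. One has $w\le\varrho(w)$
exactly when $w\in\{1,2,4,8\}$.

\begin{corollary}
If $t\in\{1,2,4,8\}$, then $\rank_t(A\otimes A')\le t\,\rank_t(A)\,\rank_t(A')$ for all nonnegative $A$ and $A'$.
For every other $t$, we have $\rank_t(S_{t,n})\le n$ but $\rank_t(S_{t,n}\otimes S_{t,n})=2^{\Theta(n)}$.
\end{corollary}
\begin{proof}
The reals, complex numbers, quaternions and octonions have multiplicative norms, and each coordinate of a product is
a signed sum of $t$ products of coordinates. This gives the first claim. For the second,
$S_{t,n}\otimes S_{t,n}=M_{f,n}$ with $f=\norm\xi^2\norm\zeta^2$. If $f$ is a sum of $t$ squares of quadratic forms,
then each of them vanishes on $\xi=0$ and on $\zeta=0$, and so is bilinear. Thus $f=\norm{h(\xi)\zeta}^2$ for a
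$t$-by-$t$ matrix $h$ of linear forms, which forces $t\le\varrho(t)$.
\end{proof}

Lee and Wei merge a sum of squares into a single square root whose entries are multiples of orthogonal matrices.
Their blocks are built from Pauli matrices, and have size exponential in the number of squares. Since
$\varrho(w)\le2\log_2w+2$, the next corollary shows that this cannot be avoided.

\begin{corollary}
Fix $v$ and $w$. The least rank of a matrix with $w$-by-$w$ blocks $B(x,y)$ satisfying
$B(x,y)^TB(x,y)=S_{v,n}(x,y)\,I$ is $O(n)$ if $v\le\varrho(w)$, and is $2^{\Theta(n)}$ otherwise.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $\Phi(\xi,b)=\bigl\|b^Tb-\norm\xi^2I\bigr\|^2$, which is admissible of weight $1$ in
$w^2$ unknowns. The least rank of the block matrix lies between $r_n(\Phi)$ and $w^2r_n(\Phi)$.
\end{proof}

\section{An extension to approximate decompositions}
An arithmetic argument no longer applies after an arbitrarily small change in the entries. The matrix $S_{v,n}$
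needs only one division, and that division uses only the positions of the zeros. This lets us replace the equation
by inequalities, and also keep the dependence on $v$ polynomial.

\begin{theorem}\label{thm:robust}
There is an absolute constant $c$ such that the following holds for all $n\ge1$, $v\ge2$ and $C\ge1$. If
$S_{v,n}\le A\le C\,S_{v,n}$ entrywise, then
\[
\rank_{v-1}(A)\ge2^{\lfloor n/(Cv)^c\rfloor}.
\]
\end{theorem}

\begin{proof}
Implied constants in this proof are absolute. Put
\[
H=\lceil2Cv\rceil,\qquad L=\lceil(vH/c_0)^2\rceil,\qquad J=\bigl\lceil4C^2(v\ln(3H)+2)\bigr\rceil .
\]
Let $\delta=(Cv)^{-c_1}$ for a large constant $c_1$, and let $K=\lceil(2evL/\delta)^{80}\rceil$. Let $m$ be the
largest even integer with $mLK\le n$, and put $d=\lfloor\delta m\rfloor$ and $\Lambda=(evmL/d)^d$. We may assume that
$n\ge(Cv)^c$. By taking $c$ large in terms of $c_1$, we ensure that $d\ge n/(Cv)^c$ and that $d$ exceeds any fixed
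power of $Cv$ needed below.

Suppose that $\rank_{v-1}(A)<2^d$, and let $B=(B_1,\ldots,B_{v-1})$ be the $(m,LK)$-submatrices of an optimal
decomposition. In every entry
\[
\norm g\le\norm B\le C\norm g .
\]
The ranks sum to at most $v2^d\le\Lambda$, and the entries are at most $C\sqrt v\,m\le\Lambda$. Apply
Theorem~\ref{thm:division} with $q=8$. Each entry of the restriction now holds a $(v-1)$-by-$v$ matrix
$Q=(Q_{j\alpha})$ with $\norm{B-Qg}\le\sqrt v\,\Lambda^{-2}\le1/2$. We will find an entry in which $Q$ has no kernel.

For a nonzero integer vector $\xi\in[-H,H]^v$, define entrywise
\[
X_\xi=\frac{\norm{Q\xi}^2}{\norm\xi^2},\qquad P_\xi=\left(\frac{X_\xi-2C^2}{2C^2-1/4}\right)^{2J}.
\]
The matrix $P_\xi$ is $\Lambda^{O(J)}$-bounded. If $g=s\xi$ with $|s|\ge2$, then $\norm{Q\xi}/\norm\xi$ lies between
$3/4$ and $C+1/4$. In such an entry $1/2\le X_\xi\le2C^2$, and so $P_\xi\le e^{-J/(4C^2)}$. There are at most
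$(3H)^v$ vectors $\xi$. With $\ell=c_0m/H$, Theorem~\ref{thm:jump} gives
\[
\E\Bigl[\sum_\xi P_\xi\Bigm|g=0\Bigr]\le3(3H)^ve^{-J/(4C^2)}+4(3H)^v\Lambda^{O(J)}e^{-\ell/2}.
\]
The first term is at most $3e^{-2}<1/2$. For the second, $\ln\Lambda\le\delta m\ln(2evL/\delta)$, so the factor
$\Lambda^{O(J)}$ is at most $e^{\ell/4}$ if $c_1$ is large. The second term is then less than $1/2$, because $m$ is at
least a large power of $Cv$.

Thus there is a single entry in which every $P_\xi$ is less than $1$. In that entry
\[
\tfrac12\norm\xi<\norm{Q\xi}<2C\norm\xi\qquad\text{for all nonzero integer }\xi\in[-H,H]^v .
\]
In particular, the columns of $Q$ have norm less than $2C$. As $Q$ has only $v-1$ rows, its kernel contains a vector
$\zeta$ with $\max_\alpha|\zeta_\alpha|=H$. Round $\zeta$ to a nearest integer vector $\xi$. Then
$\norm{Q\xi}=\norm{Q(\xi-\zeta)}\le Cv\le H/2\le\norm\xi/2$, a contradiction.
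\end{proof}

\section{Perspective}
Polynomial factors are the right range for Theorem~\ref{thm:robust}. The matrix $A=S_{v,n}\circ S_{v,n}$ satisfies
$S_{v,n}\le A\le vn^2S_{v,n}$, and its square root rank is at most $\rank(S_{v,n})\le vn^2$. We have not tried to
optimize the exponent $c$.

Our method needs zeros. The division theorem tolerates only exponentially small values on the set $g=0$, and
Theorem~\ref{thm:jump} uses the fact that $0$ lies in the middle of the range of $g$. This is why we assume
homogeneity. It is also why Theorem~\ref{thm:robust} is limited to degree two: if the equation holds only
approximately, then the quotient of the first division need not vanish at $g=0$, and we cannot divide again.

We do not know whether Corollary~\ref{cor:forms} holds for every nonnegative polynomial $f$. A first case is
$f=1+\xi_1^2+\xi_2^2$, which is not a sum of two squares. The matrix $M_{f,n}$ has no zero entries, and our argument
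does not show that its $2$-square rank is exponential.

\end{document}
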